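# Estimating the Best Bandwidth for the Sample at Hand When the Density Has Algebraic Singularities

Claude

*Autonomous unpublished manuscript*

For a smooth density and a smooth kernel, it is known that no selector approaches the minimizer of the integrated squared error (ISE) at a faster rate than least squares cross-validation. This paper shows that the barrier falls when the density has singularities. The setting is a fixed bounded density on $\mathbb R^d$ which is smooth apart from jumps, kinks or power singularities on compact pieces of analytic sets, and a smooth, nonnegative, spherically symmetric kernel. One selector, which is told nothing about the singularities, improves on cross-validation by a power of the sample size whenever the Sobolev index of the density is below 2. Up to a factor $n^{o(1)}$, its relative error is $n^{-1/2}$ for jumps in every dimension, and $n^{-1/4}$ for kinks on the line. The exponents are shown to be best possible, except in dimension one for indices strictly between 1/2 and 3/2, where a gap remains. The selector is asymptotically optimal for every bounded density. It is a theoretical construction and is not computationally efficient.

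KEY WORDS: cross-validation, data-driven bandwidth selection, integrated squared error, lower bounds, nonsmooth densities

## 1. Introduction

The user of a kernel density estimator has one sample, and would like the bandwidth that works best for it. Under squared error this is $h_{ISE}$, the minimizer of the integrated squared error. It is a random variable. The minimizer $h_{MISE}$ of the mean integrated squared error is only the best fixed choice on average over samples.

Least squares cross-validation, due to Rudemo (1982) and Bowman (1984), is asymptotically as good as $h_{ISE}$ for every bounded density (Stone 1984). For smooth densities on the line, however, its relative error is of order $n^{-1/10}$ (Hall and Marron 1987a). Hall and Marron (1987b, 1991) proved that no selector has a better rate for this target, however smooth the density may be. Hall and Johnstone (1992) found the best constant, and explained why the cross-validated bandwidth is negatively correlated with $h_{ISE}$.

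Attention therefore moved to $h_{MISE}$; see Jones (1991) for discussion. Park and Marron (1988) compared four selectors with this target. They found a plug-in rule to be the most efficient when the density is smooth enough, and cross-validation to be preferable when it is not. They named the performance of the resulting density estimator as the main concern, but measured it through the MISE curve. Later plug-in rules reach $h_{MISE}$ at the rate $n^{-1/2}$ under strong smoothness (Jones, Marron and Park 1991).

Many familiar densities, such as the exponential, uniform and Laplace, and truncated densities generally, fall outside all of this theory. Plug-in rules adapt to them only partially (van Es and Hoogstrate 1997). Van Es (1992) showed that cross-validation reaches $h_{ISE}$ at the rate $n^{-1/4}$ when there are jumps, and $n^{-1/8}$ when there are kinks. These appear to be the best published rates. More recent work on nonsmooth densities, such as Savchuk (2017) and Kabgani and Lotfian (2026), concerns consistency for a nonrandom optimal bandwidth. The rates $n^{-1/10}$, $n^{-1/8}$ and $n^{-1/4}$ all express the same fact: the selected bandwidth has an ISE exceeding the minimum by an amount of order $1/n$.

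The main result here is that this loss can be avoided for densities with singularities. For jumps on the line the relative error falls to $n^{-1/2+o(1)}$ and the excess ISE to $n^{-3/2+o(1)}$. For every density covered by Condition T of Section 3 whose Sobolev index is below 2, in any dimension:

- the expected excess ISE is smaller than $1/n$ by a power of $n$;
- the expected ISE is eventually below that of every fixed bandwidth, including $h_{MISE}$;
- the correlation of the selector with $h_{ISE}$, on the log scale, tends to $+1$.

So cross-validation is not rate optimal for these rough densities. Exact knowledge of $h_{MISE}$ would not give these results, because $h_{MISE}$ itself loses an amount of order $1/n$.

The method rests on an identity which reduces the estimation of the random ISE curve to that of one nonrandom function. Hall and Johnstone (1992) made a reduction of this kind in the smooth case, and the algebra is that of the one-step estimators of Bickel and Ritov (1988). The nonrandom function is measured at large bandwidths and extrapolated to small ones. Partitioned cross-validation (Marron 1987) also transfers information between scales, using a known exponent, and Schennach (2020) estimates a power law in order to bound the bias. Here an unknown sum of powers is fitted, as in Prony's method. Its range is chosen in the manner of Lepski (1990), and its stability comes from an inequality of the type studied by Turán (1984). The pilot is a minimum complexity estimator in the spirit of Barron and Cover (1991).

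Section 2 defines the selector. Section 3 states the rates and the lower bound. Section 4 works through examples, and Section 5 contains the proofs.

## 2. Selection methods

Let $X_1,\dots,X_n$ be a sample from a bounded density $f$ on $\mathbb R^d$. For any function $W$ put $W_h=h^{-d}W(\cdot/h)$. The kernel estimator is $\hat f_h=n^{-1}\sum_iK_h(\cdot-X_i)$. The following is assumed throughout.

**(2.1)** $K$ is a spherically symmetric probability density with three continuous derivatives. Both $K$ and these derivatives are rapidly decreasing, that is, they decay faster than any power.

The Gaussian kernel is an example. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and

$$R(u)=\|u\|^2,\qquad P_n(u)=n^{-1}\sum_iu(X_i),\qquad \nu(u)=P_n(u)-\langle u,f\rangle .$$

The three criteria are

$$ISE(h)=R(\hat f_h-f),\qquad MISE(h)=E\,ISE(h),\qquad CV(h)=R(\hat f_h)-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

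Let $h_{ISE}$, $h_{MISE}$ and $\hat h_{CV}$ be their smallest minimizers over $\mathcal H_n=[n^{-2/d},n]$. Lemma 5.2 shows that nothing is lost by this restriction. The excess error of a bandwidth is

$$\Delta(h)=ISE(h)-\inf_{a>0}ISE(a).$$

Let $\partial=h\,d/dh$. Then $\partial W_h=\dot W_h$, where $\dot W(x)=-dW(x)-x\cdot\nabla W(x)$. With $V=\dot K$,

$$\partial ISE(h)=\partial R(\hat f_h)-2P_n(V_h*f).\tag{2.2}$$

Only the last term is unknown. Put $Q(h)=\langle V_h*f,f\rangle$. For any pilot estimate $\tilde f$, with error $e=\tilde f-f$, expanding the quadratic form gives

$$P_n(V_h*\tilde f)-\tfrac12\langle V_h*\tilde f,\tilde f\rangle+\tfrac12Q(h)=P_n(V_h*f)+\nu(V_h*e)-\tfrac12\langle V_h*e,e\rangle.\tag{2.3}$$

The first order error $\langle V_h*e,f\rangle$ has cancelled. It remains to choose a pilot and to estimate $Q$. Set

$$\ell=(\log n)^3,\qquad k=\lceil(\log n)^{1/2}\rceil .$$

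Ties below are broken by a fixed enumeration.

**Step 1: the pilot.** Write $y_+^p=y^p\,1\{y>0\}$, so that $y_+^0$ is an indicator. Consider finite sums of terms

$$\varphi(x)\prod_{i=1}^l\{G_i(x)\}_+^{p_i},\qquad p_i\ge0.\tag{2.4}$$

Call such a sum a *formula* if the $p_i$ are rational, the $G_i$ are polynomials with rational coefficients, and each $\varphi$ is such a polynomial times the indicator of a cube with integer vertices. Write formulas over a fixed finite alphabet, with integers in binary.

Let $\mathcal D_j$ consist of the zero function and the formulas of length at most $j$ whose $L^2$ and supremum norms are at most $j$. Then $\#\mathcal D_j\le C^j$ for a constant $C$. Let $\Pi_j$ be Fourier projection onto the frequencies $|t|\le j$. It applies also to the empirical measure $P_n$. Define

$$f_{j,g}=\Pi_jP_n+g-\Pi_jg,\qquad \eta_j=\ell^2j^{d+2}/n .$$

The pilot $\tilde f$ is the $f_{j,g}$ which minimizes $R(f_{j,g})-2P_n(f_{j,g})+3\eta_j$ over $1\le j\le n$ and $g\in\mathcal D_j$.

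**Step 2: extrapolation.** Let $\hat\tau\in[0,2]$ minimize $|\hat h_{CV}-n^{-1/(2\hat\tau+d)}|$, and put $\hat\lambda=2\min(\hat\tau,1)-1/k$. An unbiased estimate of $Q(a)$ is

$$\hat Q(a)=\frac1{n(n-1)}\sum_{i\ne j}V_a(X_i-X_j).$$

Let $J=\lfloor d^{-1}\log n\rfloor$. Find the smallest $i_0\in\{0,\dots,J\}$ for which some sum $\hat T(a)=\sum_{s=1}^kc_sa^{\lambda_s}$, with rational $c_s$ and rational $\lambda_s>\hat\lambda$, satisfies

$$|\hat T(a)-\hat Q(a)|<\ell^2n^{-1/2}\quad\text{for } a=\exp(-i),\ \ i=i_0,\dots,J.\tag{2.5}$$

The value $i_0=J$ is always feasible. Retain one such $\hat T$.

**Step 3: the equation.** Following (2.2) and (2.3), estimate $\partial ISE(h)$ by

$$\hat S(h)=\partial R(\hat f_h)-2P_n(V_h*\tilde f)+\langle V_h*\tilde f,\tilde f\rangle-\hat T(h).$$

The *extrapolation bandwidth* $\hat h_{EX}$ is the largest root of $\hat S$ in the window

$$I=\big\{h:\ |\log(h/\hat h_{CV})|\le\min(\ell^2\hat h_{CV}^{d/2},\,1/\ell)\big\}.$$

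If there is no root, take $\hat h_{EX}=\hat h_{CV}$.

## 3. Rates of convergence

Call a function *elementary* if it is a finite sum of terms (2.4) of the following kind. The amplitude $\varphi$ is $C^\infty$ with compact support. The $p_i\ge0$ are real. Each $G_i$ is real analytic, and not identically zero, on a connected open set containing the support of $\varphi$.

Call a function *tame* if, for every $S$, it is almost everywhere the sum of an elementary function and a member of the Sobolev space $H^S$. Tame functions are bounded. They form a vector space which is closed under multiplication by $C_c^\infty$ functions.

**Condition T:** $K$ satisfies (2.1), and $f$ is a fixed tame density.

The Sobolev index of $u$ is $\sigma(u)=\sup\{s:u\in H^s\}$. It is $1/2$ for a jump, $3/2$ for a kink, and infinite if there is no singularity. Define

$$\tau=\min\{\sigma(f),2\},\qquad \gamma=\min\Big(\frac d2,\ \tau,\ 2-\tau\Big),\qquad \rho_0=\frac{d/2}{2\tau+d},\qquad \rho=\frac{d/2+\gamma}{2\tau+d}.$$

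Lemma 5.1 shows that $\tau>0$. Hence $\rho>\rho_0$ exactly when $\sigma(f)<2$.

The first theorem records the benchmark. For jumps, kinks and smooth densities on the line, the rates are those of van Es (1992) and Hall and Marron (1987a).

**Theorem 3.1.** *Under Condition T, for $h^*=\hat h_{CV}$ and for $h^*=h_{MISE}$,*

$$\{E\log^2(h^*/h_{ISE})\}^{1/2}=n^{-\rho_0+o(1)},\qquad \liminf_{n\to\infty}\,nE\Delta(h^*)>0 .$$

The main result is the following.

**Theorem 3.2.** *Under Condition T,*

$$\{E\log^2(\hat h_{EX}/h_{ISE})\}^{1/2}\le n^{-\rho+o(1)},\qquad E\Delta(\hat h_{EX})\le n^{-1-2\gamma/(2\tau+d)+o(1)} .$$

*If also $\sigma(f)<2$, then:*

*(a) for some $c>0$ and all large $n$, $\ E\,ISE(\hat h_{EX})\le\inf_{h>0}MISE(h)-c/n$;*

*(b) the correlation of $\log\hat h_{EX}$ and $\log h_{ISE}$ tends to 1.*

**Remark 3.1.** If $\sigma(f)\le\min(1,d/2)$ then $\rho=1/2$. This covers jumps in every dimension. The selector does not know the number, position, shape or order of the singularities.

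A rule built for one known $f$ can compute $h_{ISE}$ exactly, so a lower bound must refer to a family of densities. One unknown real parameter is enough. Put

$$\bar\rho=\frac{d/2+\min(\tau,2-\tau)}{2\tau+d}.$$

**Theorem 3.3.** *Under Condition T there are a bounded smooth function $\psi$ and a number $\theta_0>0$ such that the functions $f_\theta=(1+\theta\psi)f$, $|\theta|<\theta_0$, are tame densities with $\sigma(f_\theta)=\sigma(f)$, and the following holds. For every selector $\hat h$, even one which uses $f$ and $\psi$, and every $\varepsilon>0$, the set of $\theta$ for which*

$$\log(\hat h/h_{ISE})=O_p(n^{-\bar\rho-\varepsilon})\quad\text{when the true density is } f_\theta$$

*has Lebesgue measure zero.*

**Remark 3.2.** The exponents $\rho$ and $\bar\rho$ agree for all $d\ge2$. For $d=1$ they agree unless $1/2<\sigma(f)<3/2$, so they agree for piecewise smooth densities. In the excluded range, which arises from fractional power singularities, Theorem 3.2 doubles the exponent of cross-validation, but optimality is not claimed.

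**Remark 3.3.** For $\sigma(f)\ge2$ we have $\bar\rho=\rho_0$, which is the barrier of Hall and Marron. Thus, among tame densities and in every dimension, the exponent of cross-validation can be improved precisely when the Sobolev index is below 2.

The selector keeps the first order robustness that Stone (1984) proved for cross-validation.

**Theorem 3.4.** *Under (2.1), for every bounded density, $ISE(\hat h_{EX})/\inf_{h>0}ISE(h)\to1$ almost surely.*

**Remark 3.4.** These results are for each fixed density, and no uniformity over a Sobolev ball is asserted. The factors $n^{o(1)}$ may be large, and Step 1 is an exhaustive search. Moreover, the pilot converges faster than the estimator it tunes, a feature of plug-in methods stressed by Loader (1999). The theorems determine how much a sample reveals about its own best bandwidth. They do not recommend $\hat h_{EX}$ for small samples.

## 4. Examples

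Condition T covers the following densities, and finite mixtures of them:

- the normal, $t$, uniform, exponential, Laplace, triangular and Pareto densities;
- the gamma, beta, Weibull and Dirichlet densities with shape parameters at least 1;
- any smooth density truncated to a polytope, an ellipsoid or another bounded semialgebraic set.

Table 1 lists the rates, omitting factors $n^{o(1)}$. In every row the relative error of $\hat h_{EX}$ matches the lower bound.

**Table 1.** Relative errors with respect to $h_{ISE}$, and expected excess ISE.

| Density | $h_{MISE}$ | Error of $\hat h_{CV}$ and $h_{MISE}$ | Error of $\hat h_{EX}$ | $E\Delta(\hat h_{CV})$ | $E\Delta(\hat h_{EX})$ |
|---|---|---|---|---|---|
| $d=1$, jump | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-3/2}$ |
| $d=1$, kink | $n^{-1/4}$ | $n^{-1/8}$ | $n^{-1/4}$ | $n^{-1}$ | $n^{-5/4}$ |
| $d=1$, smooth | $n^{-1/5}$ | $n^{-1/10}$ | $n^{-1/10}$ | $n^{-1}$ | $n^{-1}$ |
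| $d=2$, jump along a curve | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-4/3}$ |
| $d=2$, kink along a curve | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-3/10}$ | $n^{-1}$ | $n^{-6/5}$ |

To see where these rates come from, let $K$ be standard normal and let $B(h)=R(K_h*f-f)$ be the integrated squared bias. For the standard exponential density, $X_1-X_2$ has density $\frac12\exp(-|x|)$, and

$$Q(h)\sim-\frac h{\sqrt{2\pi}},\qquad B(h)\sim\frac{(2-\sqrt2)\,h}{\sqrt{2\pi}}.$$

For the standard Laplace density, $X_1-X_2$ has density $\frac14(1+|x|)\exp(-|x|)$, and

$$Q(h)\sim-\frac{h^2}4,\qquad B(h)\sim\frac{(2-\sqrt2)\,h^3}{3\sqrt\pi}.$$

For a smooth density, $Q$ has order $h^2$ and $B$ has order $h^4$.

In all three cases $Q$ can be estimated with relative error about $n^{-1/2}$. That error moves the root of $\hat S$ by a relative amount of about $n^{-1/2}|Q|/B$. This equals $n^{-1/2}$, $n^{-1/2}/h$ and $n^{-1/2}/h^2$ respectively, which gives the first three rows. The classical barrier arises because, for a smooth density, $B$ is so much smaller than $Q$.

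## 5. Proofs

Constants $c,C>0$ may depend on $f$, $K$ and other fixed quantities. All $o(1)$ terms have nonrandom bounds. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Every random variable whose expectation is taken below is bounded by a power of $n$, so such complements can be ignored.

Let $\kappa$ be the characteristic function of $K$, and write $\mathcal Fu$ for the Fourier transform of $u$. By (2.1),

$$1-\kappa(t)\asymp\min(|t|^2,1).\tag{5.1}$$

Put $M(h)=B(h)+R(K)/(nh^d)$. For large $n$, let $h_0$ minimize $M$, and put $M_0=M(h_0)$ and $\alpha=2\min(\tau,1)$. For an even function $W$ define the degenerate U-statistic

$$D_W(h)=\frac1{n(n-1)}\sum_{i\ne j}\Gamma(X_i,X_j),$$

$$\Gamma(x,y)=W_h(x-y)-W_h*f(x)-W_h*f(y)+\langle W_h*f,f\rangle .$$

A function of $h$ has a *complete expansion* if, for every $\beta$, it differs by $O(h^\beta)$ as $h\to0$ from a finite linear combination of terms $h^\lambda\log^m(1/h)$, with $\lambda$ real and $m$ a nonnegative integer.

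The theorems rest on five lemmas, which are proved afterwards.

**Lemma 5.1.** *Let $u$ and $u'$ be tame.*

*(a) If $W$ is continuous, spherically symmetric and rapidly decreasing, then $\langle W_h*u,u'\rangle$ has a complete expansion.*

*(b) Let $u\ne0$, $q\in\{1,2\}$ and $A_q(h)=(2\pi)^{-d}\int\{1-\kappa(ht)\}^q|\mathcal Fu(t)|^2dt$. Then $\lambda=2\min\{\sigma(u),q\}$ is positive, and for some $b>0$ and integer $m\ge0$,*

$$\partial^jA_q(h)\sim b\lambda^jh^\lambda\log^m(1/h),\qquad j=0,1,2.$$

Note that $\partial A_1=-\langle V_h*u,u\rangle$, and that $A_2=B$ when $u=f$.

**Lemma 5.2.** *Let $f$ be any bounded density. Then $\inf M\to0$ and $n\inf M\ge n^c$ for large $n$. Outside $\mathcal H_n$, $ISE(h)\ge c$ for large $n$. Let $F$ be any of $ISE$, $MISE$ and $CV+R(f)+2\nu(f)$. Then w.o.p., for all $h\in\mathcal H_n$ and $j=0,1,2$,*

$$|\partial^jF(h)-\partial^jM(h)|\le C\ell\{M(h)/n\}^{1/2}=o(M(h)).\tag{5.2}$$

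*Also, for fixed bounded $u\in L^2$, w.o.p. for all $h\in\mathcal H_n$,*

$$|\nu(V_h*u)|\le\ell\,(n^{-1/2}\|V_h*u\|+n^{-1}),\qquad |D_V(h)|\le\ell\, n^{-1}h^{-d/2}.\tag{5.3}$$

**Lemma 5.3.** *Under Condition T,*

$$h_0=n^{-1/(2\tau+d)}(\log n)^{O(1)},\qquad M_0\asymp(nh_0^d)^{-1}.$$

*W.o.p., each of $h_{ISE}$, $h_{MISE}$ and $\hat h_{CV}$ equals $h_0\{1+O(\ell h_0^{d/2})\}$, and $\partial^2ISE\asymp M_0$ on $[h_0/2,2h_0]$. Consequently, on that interval,*

$$|\partial ISE(h)|\asymp M_0|\log(h/h_{ISE})|,\qquad \Delta(h)\asymp M_0\log^2(h/h_{ISE}).\tag{5.4}$$

*Moreover, w.o.p. $\partial^2ISE(h)=\{1+o(1)\}\partial^2M(h_0)$ uniformly on any range $h/h_0=1+o(1)$.*

**Lemma 5.4.** *Under Condition T, for each $\varepsilon>0$, the pilot error $e=\tilde f-f$ satisfies w.o.p.*

$$\|e\|^2+\sup_{h\in\mathcal H_n}|\nu(V_h*e)|\le n^{-1+\varepsilon}.$$

**Lemma 5.5.** *Under Condition T, for each $\varepsilon>0$, w.o.p.*

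$$\sup_{h_0/2\le h\le2h_0}|\hat T(h)-Q(h)|\le n^{-1/2+\varepsilon}h_0^\alpha .$$

Two decompositions will be used repeatedly. Writing $\nu$ also for the signed measure $P_n-f$,

$$ISE(h)=B(h)+2\nu\{(K*K-K)_h*f\}+R(K_h*\nu),\tag{5.5}$$

$$CV(h)+R(f)+2\nu(f)=ISE(h)-2\nu(K_h*f-f)-2D_K(h).\tag{5.6}$$

In (5.5), with $\Gamma$ formed from $W=K*K$,

$$R(K_h*\nu)=(1-n^{-1})D_{K*K}(h)+n^{-2}\sum_i\Gamma(X_i,X_i).\tag{5.7}$$

### Proof of Theorem 3.1

Lemma 5.3 gives the upper bound, because $h_0^{d/2}=n^{-\rho_0+o(1)}$. By (5.4), both lower bounds follow from

$$E\{\partial ISE(h^*)\}^2\ge cn^{-2}h_0^{-d}\asymp M_0^2h_0^d.\tag{5.8}$$

If $W\ne0$ is even, bounded and integrable, then as $h\to0$,

$$ED_W(h)^2=\frac{2E\Gamma^2(X_1,X_2)}{n(n-1)}\sim\frac{2R(W)R(f)}{n^2h^d}.$$

This holds because the density of $X_1-X_2$ is bounded and continuous, with value $R(f)$ at the origin. Also $D_W$ is orthogonal to constants and to functions of one observation. By (5.5) and (5.7), $\partial ISE(h_{MISE})$ is a sum of such functions and $(1-n^{-1})D_W(h_{MISE})$, where $W=2K*\dot K\neq0$. This proves (5.8) for $h_{MISE}$.

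For cross-validation put $Y=\partial ISE-\partial CV$. By (5.6), $Y(h)=2\nu(V_h*f)+2D_V(h)$, so $EY(h_0)^2\ge cn^{-2}h_0^{-d}$. By (5.2) with $j=2$ and Lemma 5.3, w.o.p.

$$\partial ISE(\hat h_{CV})=Y(\hat h_{CV})=Y(h_0)+O(\ell^2/n).$$

The remainder is $o(n^{-1}h_0^{-d/2})$, and (5.8) follows. ∎

### Proof of Theorem 3.2

Work on the events of Lemmas 5.3 to 5.5. On the log scale, $I$ has half-width $\{1+o(1)\}\ell^2h_0^{d/2}$, and $h_{ISE}$ is within $C\ell h_0^{d/2}$ of its centre. If $\gamma=0$, this already gives $|\log(\hat h_{EX}/h_{ISE})|\le n^{-\rho+o(1)}$.

Suppose $\gamma>0$. By (2.2) and (2.3),

$$\hat S(h)-\partial ISE(h)=-2\nu(V_h*e)+\langle V_h*e,e\rangle-\{\hat T(h)-Q(h)\}.$$

Since $|\langle V_h*e,e\rangle|\le\|V\|_1\|e\|^2$, Lemmas 5.4 and 5.5 bound the right side on $I$ by $Cn^\varepsilon(n^{-1}+n^{-1/2}h_0^\alpha)$. By Lemma 5.3,

$$n^{-1}/M_0\asymp h_0^d,\qquad n^{-1/2}h_0^\alpha/M_0=h_0^{d/2+\alpha-\tau}n^{o(1)} .$$

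As $\alpha-\tau=\min(\tau,2-\tau)$, it follows that

$$\sup_I|\hat S-\partial ISE|\le M_0\,h_0^{d/2+\gamma}\,n^{\varepsilon+o(1)}.\tag{5.9}$$

At the two ends of $I$, $\partial ISE$ has opposite signs and modulus at least $cM_0\ell^2h_0^{d/2}$. For small $\varepsilon$ this exceeds (5.9), so the continuous function $\hat S$ has a root in $I$. By (5.4) and (5.9), every such root satisfies

$$|\log(h/h_{ISE})|\le h_0^{d/2+\gamma}n^{\varepsilon+o(1)}=n^{-\rho+\varepsilon+o(1)}.$$

Since $\varepsilon$ is arbitrary, the first bound of the theorem follows. The second follows from (5.4).

Now let $\sigma(f)<2$, so that $\gamma>0$. For large $n$, Lemma 5.2 gives $\inf MISE=MISE(h_{MISE})$. Hence

$$E\,ISE(\hat h_{EX})-\inf MISE=E\Delta(\hat h_{EX})-E\Delta(h_{MISE}).$$

The first term on the right is $o(1/n)$, and Theorem 3.1 gives (a).

For (b), let $Z=-\partial ISE(h_{MISE})/\partial^2M(h_0)$. Then $EZ=0$, and $EZ^2\ge ch_0^d$ by (5.8). The last assertion of Lemma 5.3 gives $\log(h_{ISE}/h_{MISE})=\{1+o(1)\}Z$ w.o.p. Also $E\log^2(\hat h_{EX}/h_{ISE})=o(h_0^d)$. So both $\log(h_{ISE}/h_{MISE})$ and $\log(\hat h_{EX}/h_{MISE})$ differ from $Z$ by a term of mean square $o(EZ^2)$. This proves (b). ∎

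### Proof of Theorem 3.3

*The family.* Write $f=g+r$, with $g$ elementary and $r\in H^2$. The function $g$ is smooth off a closed null set. Choose a ball whose closure avoids that set and whose probability lies strictly between 0 and 1. Choose a smooth $\chi\ge0$, compactly supported in the ball, with $\langle\chi,f\rangle>0$.

Put $\psi=\chi-\langle\chi,f\rangle$, $\theta_0=1/(2\|\psi\|_\infty)$ and $u=\psi f$. Multiplication by $1+\theta\psi$ is an isomorphism of every $H^s$. So each $f_\theta$ is a tame density with the same index as $f$. Since $\chi f\in H^2$, the tame function $u\ne0$ satisfies $\min\{\sigma(u),2\}=\tau$.

By Lemma 5.1, $\langle V_h*u,u\rangle$ has a nonzero leading term of the form $b'h^\alpha\log^m(1/h)$. The coefficient of this term in the expansion of $\langle V_h*u,f_\theta\rangle$ is therefore a nonconstant affine function of $\theta$. Hence, for all $\theta$ but at most one,

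$$|\langle V_h*u,f_\theta\rangle|\ge c_\theta h^\alpha\quad\text{for small } h.$$

The Fourier transform of $V$ is $O\{\min(|t|^2,1)\}$. So (5.1) and Lemma 5.1(b) give $\|V_h*u\|\le h^{\tau+o(1)}$. When the data come from $f_\theta$, (5.3) now shows that $\nu(V_h*u)=o(h_0^\alpha)$ on $[h_0/2,2h_0]$, where $h_0$ refers to $f_\theta$. Thus w.o.p., on that interval,

$$|P_n(V_h*u)|\ge ch_0^\alpha.\tag{5.10}$$

*Reduction to two points.* This step is the classical argument for the rarity of superefficiency (Bahadur 1964). Let $ISE_\theta$ and $h_\theta$ be the ISE curve and its minimizer, computed as if $f_\theta$ were the true density. Put

$$p_n(\theta)=P_\theta\{|\log(\hat h/h_\theta)|>n^{-\bar\rho-\varepsilon/2}\},$$

with $p_n=1$ outside $(-\theta_0,\theta_0)$. It suffices to show that $\Theta=\{\theta:p_n(\theta)\to0\}$ is null.

Suppose it is not. By dominated convergence and continuity of translation,

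$$\int_\Theta p_n(\theta+n^{-1/2})\,d\theta\le\int_\Theta p_n(\theta)\,d\theta+\big|(\Theta+n^{-1/2})\setminus\Theta\big|\to0 .$$

So there is a $\theta\in\Theta$ satisfying (5.10), and a subsequence along which $p_n(\theta')\to0$, where $\theta'=\theta+n^{-1/2}$. Since $\int(f_\theta-f_{\theta'})^2/f_{\theta'}\le C/n$, the Cauchy–Schwarz inequality gives $P_\theta(\mathcal E)\le CP_{\theta'}(\mathcal E)^{1/2}$ for every event $\mathcal E$. Along the subsequence, with $P_\theta$-probability tending to one, $\hat h$ is therefore close to both minimizers, and

$$|\log(h_{\theta'}/h_\theta)|\le2n^{-\bar\rho-\varepsilon/2}.$$

*The contradiction.* On this event $h_{\theta'}$ is an interior minimizer of $ISE_{\theta'}$. By (2.2),

$$\partial ISE_\theta(h_{\theta'})=2n^{-1/2}P_n(V_{h_{\theta'}}*u).$$

By (5.4) the left side is $O(M_0n^{-\bar\rho-\varepsilon/2})$. By (5.10) the right side has modulus at least $cn^{-1/2}h_0^\alpha=M_0n^{-\bar\rho+o(1)}$. These bounds are incompatible for large $n$. ∎

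### Proof of Theorem 3.4

By Lemma 5.2, w.o.p. both $M(\hat h_{CV})$ and $\inf ISE$ equal $\{1+o(1)\}\inf M$. In particular $\hat h_{CV}\to0$ and $n\hat h_{CV}^d\to\infty$, so $I\subset\mathcal H_n$.

By (5.1), $\|V_h*f\|\le CB(h)^{1/2}$, and hence $|\partial M|\le CM$. Since $|\log(\hat h_{EX}/\hat h_{CV})|\le1/\ell$, it follows that $M(\hat h_{EX})=\{1+o(1)\}\inf M$. Apply (5.2) once more, and then the Borel–Cantelli lemma. ∎

### Proof of Lemma 5.1

(a) Given $\beta>0$, write $u=g+r$ and $u'=g'+r'$, with $g,g'$ elementary and $r,r'\in H^\beta$. By the Cauchy–Schwarz inequality, $\mathcal Fu\,\overline{\mathcal Fu'}-\mathcal Fg\,\overline{\mathcal Fg'}$ is integrable against $(1+|t|)^\beta$. The function $\mathcal FW$ is smooth and bounded, so it differs from its Taylor polynomial of degree less than $\beta$ by at most $C|t|^\beta$ everywhere. Hence $\langle W_h*u,u'\rangle-\langle W_h*g,g'\rangle$ is a polynomial in $h$ plus $O(h^\beta)$.

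Write $W(x)=\omega(|x|)$. It remains to expand

$$\iint\omega(|x-y|/h)\,g(x)g'(y)\,dx\,dy\tag{5.11}$$

when $g$ and $g'$ are single terms (2.4). We follow the Mellin transform method of Atiyah (1970), and use Hironaka's theorem in the form stated there:

> If $\Phi\not\equiv0$ is real analytic near a point, then some neighborhood $U$ of the point admits a proper analytic map $\pi$, from an analytic manifold to $U$, which is an isomorphism over $\{\Phi\ne0\}$. Around each point of the manifold there are coordinates in which $\Phi\circ\pi$ is a monomial times a nonvanishing analytic function.

Apply this in $\mathbb R^{2d}$ to the product $\Phi$ of $|x-y|^2$ and all the functions $G_i(x)$ and $G_i'(y)$. By unique factorization, each factor of $\Phi$ also becomes a monomial times a nonvanishing function. If the monomial for $|x-y|^2$ is nonconstant, absorb its nonvanishing factor into one of the coordinates appearing in it.

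On each open orthant of a small coordinate cube, all factors of $\Phi$ and the Jacobian of $\pi$ have constant sign. A partition of unity therefore writes (5.11) as a finite sum of terms of two kinds. In the first, $|x-y|$ is bounded below, and the term is $O(h^\beta)$ for every $\beta$. The second has the form

$$L(h)=\int_{(0,\infty)^{2d}}\Psi(v)\,v^a\,\omega(v^b/h)\,dv,$$

where $\Psi\in C_c^\infty(\mathbb R^{2d})$, and $a$ and $b\ne0$ are vectors of nonnegative exponents.

For small $\operatorname{Re}z>0$, Fubini's theorem gives

$$\int_0^\infty h^{-z-1}L(h)\,dh=\int_0^\infty s^{z-1}\omega(s)\,ds\cdot\int_{(0,\infty)^{2d}}\Psi(v)v^{a-zb}\,dv .$$

The first factor is holomorphic in $\operatorname{Re}z>0$, and bounded on closed vertical strips there. In the second, integrate by parts $N$ times in each variable with $b_i>0$. This produces

$$\pm\prod_{i:\,b_i>0}\ \prod_{j=1}^N(a_i-zb_i+j)^{-1}$$

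times an integral which is holomorphic and bounded on a strip whose width grows with $N$. The transform thus continues meromorphically to $\operatorname{Re}z>0$. Its poles are real and discrete, and it decays faster than any power along vertical strips. Use Mellin inversion and move the contour to the right. The residues give a complete expansion of $L$.

(b) By (a), $A_q$, $\partial A_q$ and $\partial^2A_q$ have complete expansions. Expansions are unique and can be integrated term by term, so the last two are the termwise derivatives of the first.

By (5.1), $A_q(h)\ge ch^{2q}$ for $h\le1$, and $A_q(h)\to0$. So $A_q$ has a positive leading term, with an exponent $\lambda\in(0,2q]$. For $0<s<q$, (5.1) and Fubini's theorem show that $\int_0^1h^{-2s-1}A_q(h)\,dh$ is finite exactly when $u\in H^s$. It is also finite exactly when $2s<\lambda$. This identifies $\lambda$. ∎

### Proof of Lemma 5.2

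We have $B(h)\to0$ as $h\to0$, and $B(h)\ge c\min(h^4,1)$ by (5.1). These give the assertions about $\inf M$. For $h<n^{-2/d}$, nonnegativity of $K$ gives $R(\hat f_h)\ge nR(K)$. For $h>n$, $R(\hat f_h)\le R(K)n^{-d}$. In both cases $ISE(h)\ge c$.

Two inequalities are needed. Each holds for $t\ge1$ outside an event of probability at most $C\exp(-t)$. The first is Bernstein's:

$$|\nu(w)|\le C\{(t/n)^{1/2}\|w\|+t\|w\|_\infty/n\}.\tag{5.12}$$

The second follows from Giné, Latała and Zinn (2000, Section 3), together with the decoupling inequality of de la Peña and Montgomery-Smith (1995). For a bounded symmetric degenerate kernel $\Gamma$,

$$\Big|\sum_{i\ne j}\Gamma(X_i,X_j)\Big|\le C\Big[nt\,(E\Gamma^2)^{1/2}+n^{1/2}t^{3/2}\sup_y\{E\Gamma^2(X_1,y)\}^{1/2}+t^2\|\Gamma\|_\infty\Big].$$

Let $W$ be $K$ or $K*K$, with the dot operation applied at most twice. Then $\sup_yE\Gamma^2(X_1,y)$ and $\|\Gamma\|_\infty$ are $O(h^{-d})$. Also $h^{-d}\le nh^{-d/2}$ on $\mathcal H_n$. Taking $t=(\log n)^{5/4}$ gives, w.o.p.,

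$$|D_W(h)|\le\ell\, n^{-1}h^{-d/2},\qquad |\nu(w_h)|\le\ell\,(n^{-1/2}\|w_h\|+n^{-1}).$$

Here $w_h$ is any of the uniformly bounded functions $V_h*u$, $\partial^j(K_h*f-f)$ and $\partial^j(K*K-K)_h*f$, with $j\le2$.

These bounds hold simultaneously for $h\in\mathcal H_n$. Indeed, by (2.1) every quantity involved is Lipschitz in $\log h$ with constant $O(n^2)$, so a union bound over a grid of mesh $n^{-d-5}$ suffices. In particular (5.3) holds.

The last two families $w_h$ come from $f$ by Fourier multipliers of size $O\{\min(|ht|^2,1)\}$. By (5.1), their norms are at most $CB(h)^{1/2}$. The diagonal term in (5.7) is $R(K)/(nh^d)+O(1/n)$, and $MISE=M-n^{-1}R(K_h*f)=M+O(1/n)$. Both remainders stay $O(1/n)$ after applying $\partial$ or $\partial^2$. Substitution in (5.5) and (5.6) gives (5.2). ∎

### Proof of Lemma 5.3

Since $M_0\to0$, we have $h_0\to0$. Stationarity gives $\partial B(h_0)=dR(K)/(nh_0^d)$. Lemma 5.1(b) then yields the stated orders of $h_0$ and $M_0$.

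The same lemma shows, for each fixed $A>1$, that

$$\partial^2M=\partial^2B+d^2R(K)/(nh^d)\asymp M_0\quad\text{on }[h_0/A,Ah_0].$$

It also shows that $\partial^2M(h)\sim\partial^2M(h_0)$ when $h/h_0\to1$.

For a large enough $A$, $M\ge2M_0$ outside this interval. To the left this is due to the variance term. To the right, (5.1) gives $B(h)\ge cB(Ah_0)\sim cA^{2\tau}B(h_0)$, with $c$ independent of $A$.

By (5.2), each $F$ of Lemma 5.2 therefore has its minimum inside the interval, and $\partial^2F=\{1+o(1)\}\partial^2M$ there. Finally,

$$|\partial F(h_0)|\le C\ell(M_0/n)^{1/2}\le C\ell M_0h_0^{d/2}.$$

The remaining assertions follow from Taylor's theorem in $\log h$. ∎

### Proof of Lemma 5.4

*An oracle inequality.* Write

$$e_{j,g}=f_{j,g}-f=\Pi_j\nu+u_{j,g},\qquad u_{j,g}=(g-f)-\Pi_j(g-f).$$

The two summands are orthogonal. The second is nonrandom, and $\|u_{j,g}\|_\infty\le Cj^{1+d/2}$.

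Hoeffding's inequality for the empirical characteristic function, followed by Jensen's inequality, gives $E\|\Pi_j\nu\|^{2q}\le(Cqj^d/n)^q$ for integers $q\ge1$. With $q=\lceil\log n\rceil$, it follows that w.o.p. $\|\Pi_j\nu\|^2\le\ell j^d/n$ for all $j\le n$. Both $\nu(\Pi_j\nu)$ and $\nu(V_h*\Pi_j\nu)$ are at most $C\|\Pi_j\nu\|^2$ in modulus.

Apply (5.12), with $t=j\ell$, to $w=u_{j,g}$ and $w=V_h*u_{j,g}$. Convolution with $V_h$ increases the $L^2$ and supremum norms by at most the factor $\|V\|_1$. Hence

$$|\nu(w)|\le\tfrac14\|u_{j,g}\|^2+C\ell j^{2+d/2}/n .$$

Take a union bound over $j$, over the at most $C^j$ members of $\mathcal D_j$, and over a polynomially fine grid of $h$. We obtain, w.o.p. for all $j$, $g$ and $h\in\mathcal H_n$,

$$\max\{|\nu(e_{j,g})|,\ |\nu(V_h*e_{j,g})|\}\le\tfrac14\|e_{j,g}\|^2+\eta_j.\tag{5.13}$$

Up to a term not depending on $(j,g)$, the criterion in Step 1 is $\|e_{j,g}\|^2-2\nu(e_{j,g})+3\eta_j$. If $\hat\jmath$ is the selected index, (5.13) gives

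$$\tfrac12\|e\|^2+\eta_{\hat\jmath}\le\min_{j,g}\big(\tfrac32\|e_{j,g}\|^2+5\eta_j\big)\le C\min_{j,g}\big(\|u_{j,g}\|^2+\eta_j\big).\tag{5.14}$$

*Approximation.* Fix a small $\delta>0$ and put $j=\lceil n^\delta\rceil$. Write $f=g_0+r$, with $g_0$ elementary and $r\in H^{1/(2\delta)}$. Then $\|r-\Pi_jr\|\le Cn^{-1/2}$. We show that, for large $n$, some $g\in\mathcal D_j$ has $\|g-g_0\|\le n^{-1/2}$.

Consider one term (2.4) of $g_0$, and a cube with integer vertices containing the support of $\varphi$. Using a cutoff, extend each $G_i$ smoothly to the cube without changing it on that support. Let $N=\lceil n^{\delta/(d+2)}\rceil$, and let $A$ be any fixed number.

By Jackson's theorem, $\varphi$ and the $G_i$ can be approximated uniformly on the cube, within $n^{-A}$, by polynomials of degree $N$. Their coefficients are at most $C^N$ in modulus. Rounding them to $O(N+\log n)$ binary digits preserves this order of accuracy. Round each positive $p_i$ to within $n^{-A}$ as well. The resulting formula has length $O(N^{d+1})=o(j)$ and bounded norms.

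For $p$ bounded away from zero, $y_+^p$ is Hölder continuous in $(y,p)$ on bounded sets. When $p_i=0$, the indicator changes only where $|G_i|\le Cn^{-A}$. Within the support of $\varphi$, that set has measure $O(n^{-cA})$, by the monomial form of $G_i$ in the proof of Lemma 5.1. So the $L^2$ error is $O(n^{-cA})$, with $c$ independent of $A$. A large $A$ gives the required $g$.

The right side of (5.14) is therefore $O(\ell^2n^{-1+\delta(d+2)})$. Take $\delta<\varepsilon/(d+2)$, and use (5.13) for the selected pair. ∎

### Proof of Lemma 5.5

*An extrapolation inequality.* Suppose $q$ solves $\prod_{s=1}^m(d/dy+\mu_s)\,q=0$, with all $\mu_s\ge0$. Then

$$|q(y)|\le8\,y^{m-1}\max_{i=0,\dots,m-1}|q(i)|\qquad\text{for } y\ge m.\tag{5.15}$$

No separation of the $\mu_s$ is required.

To prove this, put $z_s=\exp(-\mu_s)\in(0,1]$. Fix $y$, and let $\sum_{i<m}c_iz^i$ be the Hermite interpolant of $z\mapsto z^y$ at the nodes $z_s$, counted with multiplicity. The solution space is spanned by the functions $y'\mapsto(d/dz)^jz^{y'}|_{z=z_s}$, with $j$ less than the multiplicity of $z_s$. Each of these satisfies $q(y)=\sum_ic_iq(i)$, and hence so does every solution.

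In Newton's form of the interpolant, the divided difference of order $j<m$ equals $\binom yj\zeta^{y-j}$ for some $\zeta\in(0,1]$. It therefore lies between 0 and $y^j/j!$. It multiplies $\prod_{s\le j}(z-z_s)$, whose coefficients have absolute sum at most $2^j$. Thus

$$\sum_i|c_i|\le\sum_{j<m}(2y)^j/j!\le8y^{m-1},$$

which proves (5.15).

*A long fit exists.* By (5.3), w.o.p. for all $n^{-1/d}\le a\le1$,

$$|\hat Q(a)-Q(a)|=|2\nu(V_a*f)+D_V(a)|\le C\ell n^{-1/2}.$$

By Lemma 5.3, $\hat\tau-\tau=O(\log\log n/\log n)$. So $\alpha-2/k<\hat\lambda<\alpha$ for large $n$.

Fix $0<\delta<1/(4+d)$, and put $i_1=\lceil\delta\log n\rceil$. By Lemma 5.1 there is a finite combination $T$ of terms $a^\lambda\log^m(1/a)$, all with $\lambda\ge\alpha$, such that $Q(a)-T(a)=O(a^{3/\delta})$. For $a\le n^{-\delta}$ this remainder is $O(n^{-3})$. So $T$ satisfies the strict inequalities (2.5) for $i_1\le i\le J$.

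As a function of $\log(1/a)$, $T$ solves a constant coefficient differential equation of some fixed order $k_0$. Replacing derivatives in $\lambda$ by difference quotients shows that $T$ is a pointwise limit of sums of $k_0$ pure powers, with rational coefficients and rational exponents above $\hat\lambda$. For large $n$ we have $k\ge k_0$. Hence $i_0\le i_1$, and

$$|(\hat T-T)(\exp(-i))|\le2\ell^2n^{-1/2},\qquad i_1\le i\le J.$$

*The fit extrapolates.* The function $q(y)=\exp(\hat\lambda y)\,(\hat T-T)(\exp(-i_1-y))$ satisfies the hypothesis of (5.15) with $m=2k$. Since $\hat\lambda\le2$ and $i_1+2k\le J$,

$$\max_{0\le i<2k}|q(i)|\le2\exp(4k)\,\ell^2n^{-1/2}.$$

For $h\in[h_0/2,2h_0]$, the point $y=\log(1/h)-i_1$ lies in $[2k,\log n]$ when $n$ is large. Each of $(\log n)^{2k}$, $\exp(4k)$ and $h^{-2/k}$ is $n^{o(1)}$. Therefore

$$|\hat T(h)-T(h)|\le n^{-1/2+o(1)}\exp(-\hat\lambda y)\le n^{-1/2+2\delta+o(1)}h^\alpha .$$

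Finally, $|T(h)-Q(h)|=O(n^{-3})=o(n^{-1/2}h^\alpha)$. Taking $\delta<\varepsilon/2$ completes the proof. ∎
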